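# Three Moments Suffice: Minimax Estimation of Tensor Ranks via Prior Predictive Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior predictive matching reads the rank of a probabilistic tensor model from a few moments, without fitting any factors. Existing theory treats these moments as known exactly, and leaves open how much the method loses on one finite, noisy tensor. This paper answers that question for the PARAFAC/CP model. We prove a three-moment theorem: when the effective sample size is below a constant fraction of the number of factor entries, two Gaussian CP models are asymptotically indistinguishable if and only if their means, their pure interaction terms and one third moment agree within explicit precisions. This holds even when both prior predictive laws are far from Gaussian. We deduce the minimax rate of rank estimation under unknown priors, up to constant factors. The rate is a staircase in the sample size, and a closed-form, linear-time estimator attains it. No procedure, including exact Bayesian inference, has a better worst-case rate. We also find the minimax rate for zero-mean priors, and give conditions for exact rank recovery at larger sample sizes.

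## 1 INTRODUCTION

A CP factorization represents multi-way data as a sum of $r$ rank-one components (Kolda and Bader, 2009). Its use depends on the choice of the **rank** $r$, which is NP-hard to compute in general (Hillar and Lim, 2013). Bayesian methods infer it together with the factors (Rai et al., 2014; Zhao et al., 2015), at the cost of a high-dimensional posterior computation.

Prior predictive matching avoids that cost. It was developed for matrices by da Silva et al. (2023) and extended to tensors by da Silva et al. (2026). The latter express the CP rank as a ratio of first and second moments in which the unknown prior parameters cancel. They report predictive performance comparable to that of full Bayesian procedures. Their error analysis concerns the sampling of pairs of entries, and does not determine how much information about the rank the tensor itself contains.

Our question is therefore *how accurately one observed tensor determines its rank, and whether a few moments achieve that accuracy*.

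The main difficulty is the lower bound. It requires comparing two high-dimensional laws with different ranks and different priors, neither of which has a tractable density. For matrices, explicit Wishart densities allow such comparisons (Eldan, 2015; Bubeck et al., 2016; Chételat and Wells, 2019). For tensors, the closest work compares a sum of centered rank-one terms with its Gaussian limit. Mikulincer (2020) bounds this distance, and De and Kunisky (2026) give sharper total variation bounds with matching tests. Gaussian approximation cannot answer our question, because in much of our range both laws are easily told apart from a Gaussian. Rush et al. (2023) compare two planted models directly in order to count communities, with lower bounds restricted to low-degree tests.

In this work, we compare the two laws by exchanging one component at a time, in the manner of Lindeberg. The remaining components contain a Gaussian convolution factor, even without observation noise, and this factor hides each exchange.

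We make four contributions:

1. We show that the mean, the pure interaction terms and one third moment determine when two Gaussian CP models are indistinguishable (Theorem 2.4).
2. We find the minimax rate of rank estimation with unknown priors, and attain it in closed form (Theorem 2.5). The ratio of da Silva et al. (2026) is optimal in the noisiest range, and new ratios take over as the noise decreases.
3. We find the minimax rate for zero-mean priors, where second moments do not identify the rank (Theorem 5.1).
4. We show that moment ratios recover the rank exactly at larger sample sizes. This includes rank $o(N^{3/2})$ for a noisy $N\times N\times N$ tensor (Corollary 4.3).

## 2 A FINITE-SAMPLE FRAMEWORK FOR RANK IDENTIFIABILITY

**Notation.** The tensor has $M\ge3$ modes, each of length $N$. We fix $M$ and a constant $K\ge3$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$, $K$ and any displayed subscript. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value, so that $\mathrm{TV}(\mathbb P,\mathbb P')=\frac12\|\mathbb P-\mathbb P'\|$.

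**Definition 2.1 (The Model Class).** Given an integer rank scale $R$ and a noise level $\tau\ge0$, a model in the class $\mathcal C$ has rank $r\in[R,2R]$ and rate tensor

$$\eta=\sum_{k=1}^r\theta_k^{(1)}\otimes\cdots\otimes\theta_k^{(M)}.$$

All factor entries are independent. Those of mode $p$ follow an unknown prior with mean $\mu_p\in[1/K,K]$, standard deviation $\sigma_p\in[1/K,K]$ and kurtosis at most $K$.

Given the factors, the observations $Y_{\mathbf i}$ are independent, with mean $\eta_{\mathbf i}$ and variance at most $\tau^2$. For a known function $\psi$, the variable $(Y_{\mathbf i}-\eta_{\mathbf i})^2-\psi(Y_{\mathbf i})$ has conditional mean zero and conditional variance at most $K\tau^4$.

A **Gaussian model** has Gaussian priors and $N(0,\tau^2)$ noise, with $\psi=\tau^2$.

The class also contains Poisson observations with rates at most $\tau^2$, with $\psi(y)=y$. Unbounded rates are addressed in Remark 4.4.

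**Definition 2.2 (Moments and Their Precisions).** For $S\subseteq[M]$, let $w_S=\prod_{p\in S}\sigma_p\prod_{p\notin S}\mu_p$. The **mean**, the **pure interaction terms** ($S\neq\emptyset$) and the **triangle term** are

$$m=rw_\emptyset,\qquad v_S=rw_S^2,\qquad t=r\,w_{\{1,2\}}w_{\{1,3\}}w_{\{2,3\}}.$$

The **effective sample size** is $n=N^MR/(R+\tau^2)$. The **precisions** are

$$P_0=\sqrt{NR},\qquad P_s=\min\{N^{s/2},\,nN^{-s/2}\}\quad(1\le s\le M),\qquad P_\triangle=P_2^{3/2}R^{-1/2}.$$

The terms $v_S$ are those of da Silva et al. (2026), and we call $|S|$ the *level* of $v_S$. The term $t$ is the pure third moment of three entries, each pair of which shares a different index. All of these moments are of order $R$.

If $n=N^\gamma$ with $\gamma\in[1,M]$, then $P_s=\sqrt n\,N^{-|s-\gamma|/2}$. Hence the two largest of $P_1,\dots,P_M$ occur at adjacent levels. Denote them by $P_{\rm top}=P_{s_*}\ge P_{\rm next}$, and set

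$$\boxed{\ \Lambda=\max\{P_{\rm next},\,P_\triangle\}.\ }$$

Our main results concern the **underdetermined regime**

$$N\le n\le c_0NR,\qquad R\le e^{c_0N}.\tag{U}$$

Here $c_0=c_0(M,K)$ is sufficiently small, and no other constant depends on it. The regime includes noiseless tensors once $R\ge N^{M-1}/c_0$. Under (U),

$$P_s\le P_0,\qquad P_s\le c_0R\ \ (s\ge2),\qquad P_\triangle\le P_2,\qquad 1\le\Lambda\le c_0R.\tag{1}$$

### 2.1 The Weighted Log-Linear System

The logarithms of the moments are linear in $\log r$, $\log\mu_p$ and $\log\sigma_p$. We weight each equation by its precision. For two models in $\mathcal C$, the second marked by primes, define

$$d=P_0\Big|\log\frac m{m'}\Big|+\sum_{S\ne\emptyset}P_{|S|}\Big|\log\frac{v_S}{v'_S}\Big|+P_\triangle\Big|\log\frac t{t'}\Big|.$$

**Proposition 2.3 (Closed Forms and Stability).** For $1\le s<M$,

$$r=\frac{m^2\,v_{[s+1]}^{\,s}}{\prod_{p=1}^{s+1}v_{[s+1]\setminus\{p\}}},\tag{2}$$

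and also

$$r=\frac{v_{\{1,2\}}\,v_{\{1,3\}}\,v_{\{2,3\}}}{t^2}.\tag{3}$$

Under (U), any two models in $\mathcal C$ satisfy

$$|\log(r/r')|+\max_S|\log(w_S/w'_S)|\lesssim d/\Lambda.\tag{4}$$

*Proof.* Both identities follow by substitution, using $v_S=(m^2/r)\prod_{p\in S}\sigma_p^2/\mu_p^2$ for (2).

At the two best levels, (2) uses only moments of precision at least $P_{\rm next}$. Formula (3) uses only moments of precision at least $P_\triangle$. This gives the bound on $|\log(r/r')|$.

Some level $1\le s\le M-1$ has $P_s\ge\Lambda$, namely one of the two best levels or level $2$. The indicator vectors of the $s$-subsets of $[M]$ span $\mathbb R^M$. So each $\log(\sigma_p/\mu_p)$ is a fixed linear combination of the quantities $\log(rv_S/m^2)$ with $|S|=s$. Together with $w_\emptyset=m/r$, this proves (4). ∎

The case $s=1$ of (2) is the formula of da Silva et al. (2026).

### 2.2 The Three-Moment Principle

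**Theorem 2.4 (Three-Moment Theorem).** For every $\varepsilon>0$ there are $C_\varepsilon$ and $N_\varepsilon$ with the following property. Under (U) with $N\ge N_\varepsilon$, the laws $\mathbb P,\mathbb P'$ of $Y$ under any two Gaussian models in $\mathcal C$ satisfy

$$\frac{d^2}{C+d^2}\ \le\ \mathrm{TV}(\mathbb P,\mathbb P')\ \le\ \varepsilon+C_\varepsilon d.$$

In particular, as $N\to\infty$, $\mathrm{TV}\to0$ if and only if $d\to0$, and $\mathrm{TV}\to1$ if $d\to\infty$.

**Theorem 2.5 (Minimax Rate for the Rank).** Assume (U), with $N$ sufficiently large.

(a) A closed-form estimator $\hat r$, computable in $O(N^M)$ operations, satisfies
$$\Pr(|\hat r-r|>xR/\Lambda)\le C/x^2$$
for all $x>0$ and all models in $\mathcal C$.

(b) For every estimator $\tilde r$, some Gaussian model in $\mathcal C$ has
$$\Pr(|\tilde r-r|\ge cR/\Lambda)\ge1/4.$$

The minimax relative error is therefore of order $1/\Lambda$. For $M=3$, the rate is as follows.

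| Effective sample size | $\Lambda$ | Optimal formula |
|---|---|---|
| $N\le n\le N^{3/2}$ | $n/N$ | (2) with $s=1$ |
| $N^{3/2}\le n\le N^2$ | $\max\{N^{1/2},\ (n/N)^{3/2}R^{-1/2}\}$ | (2) with $s=1$, or (3) |
| $N^2\le n\le N^{5/2}$ | $\max\{nN^{-3/2},\ N^{3/2}R^{-1/2}\}$ | (2) with $s=2$, or (3) |
| $N^{5/2}\le n\le N^3$ | $N$ | (2) with $s=2$ |

For every $M$, the relative error vanishes once $n/N\to\infty$, however large the rank is within (U). Second moments alone are optimal unless $N^{3/2}<n<N^{7/3}$. Inside that window the triangle can give a polynomial gain. For example, $n=N^2$ and $R=N^{3/2}$ give $P_{\rm next}=N^{1/2}$ and $P_\triangle=N^{3/4}$.

## 3 A TALE OF LIMITS: RANKS THAT NO METHOD CAN SEPARATE

We now prove the upper bound on total variation in Theorem 2.4, and deduce Theorem 2.5(b). Throughout this section the models are Gaussian and (U) holds.

We write $\mathcal E=e^{-cN}+e^{-cR}$. By (U), factors of $R$ or $R^2$ in front of $\mathcal E$ can be absorbed by changing the constants.

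### 3.1 The Lifted Model and Its Moments

Write $\theta_k^{(p)}=\mu_p\mathbf1+\sigma_p\xi_k^{(p)}$ with standard Gaussian vectors $\xi_k^{(p)}$, and put $\xi_k^S=\bigotimes_{p\in S}\xi_k^{(p)}$. Let $J_S$ extend a tensor on the modes $S$ constantly along the other modes. Then

$$\eta=m\mathbf 1+\sum_{S\ne\emptyset}w_SJ_S\sum_{k=1}^r\xi_k^S.$$

Define the **lifted observation**

$$W_S=w_S\sum_{k=1}^r\xi_k^S+\sqrt{\nu_S}\,G_S,\qquad \nu_S=2^{-M}\tau^2N^{|S|-M},$$

with independent standard Gaussian tensors $G_S$, and add $m\mathbf1$ to the block $W_{\{1\}}$.

Since $J_SJ_S^\top\preceq N^{M-|S|}I$, we can generate $Y$ as $\sum_SJ_SW_S$ plus independent Gaussian noise whose law is the same in both models. It therefore suffices to compare the laws of $W$.

The relevant variance scale of block $S$ is $D_S=R\max\{1,N^{|S|}/n\}$. It satisfies

$$D_S\le R+2^M\nu_S,\qquad \frac{N^{|S|-1}}{D_S}\le c_0,\qquad \beta_S:=\frac{N^{|S|/2}}{D_S}=\frac{P_{|S|}}R.\tag{5}$$

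The next three statements hold when the blocks range over any family $\mathcal S$ of nonempty sets. We write convolution as a product and use the following notation.

- $A_w$ is the law of one component $(w_S\xi^S)_{S\in\mathcal S}$, and $\delta=A_0$ is the point mass at zero.
- $\mathcal N$ is the law of the lifted noise.
- $\Phi_b$ is the centered Gaussian law with independent coordinates of variance $bD_S$ in block $S$.
- Weight vectors $w,w'$ have entries in $[1/K_1,K_1]$, where $K_1=(2K)^{2M}$, and $\rho=\max_S|\log(w_S/w'_S)|$.

Finally, let $\beta=\max_S\beta_S$ and

$$\omega=\beta^2+\max\big\{(\beta_{S_1}\beta_{S_2}\beta_{S_3})^{1/2}:\ \text{every mode lies in zero or two of }S_1,S_2,S_3\big\},$$

where an empty maximum is zero.

**Lemma 3.1 (The Other Components Act as Gaussian Noise).** There is a constant $b>0$ such that, for every finite signed measure $F$ and all $i+j\ge R/2$,

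$$\|F A_w^iA_{w'}^j\mathcal N\|\le\|F\Phi_{2b}\|+C\|F\|e^{-cR}.$$

The lemma remains true for any smaller $b$. We fix $b=b(M,K)$ small enough for Case 2 below as well.

**Lemma 3.2 (The Cost of One Component).** Suppose $\beta\le B$. Up to an additive error $C_B\mathcal E$:

(i) $\|(A_w-\delta)\Phi_b\|\lesssim_B\beta$.

(ii) $\|(A_w-A_{w'})\Phi_b\|\lesssim_B\sum_S\beta_S|\log(w_S/w'_S)|+\rho\,\omega\lesssim_B\rho\beta$.

(iii) If $r\le2R$ and $\rho\lesssim1/R$, then
$$\big\|[r(A_w-A_{w'})-(A_{w'}-\delta)]\Phi_b\big\|\lesssim_B\sum_S\beta_S\,|rw_S^2-(r+1)w_S'^2|+\omega.$$

These lemmas are proved in Appendices A.1 and A.2. In (iii), shrinking $r$ components cancels the second-order effect of adding one. The next result transfers this cancellation to the full law.

**Proposition 3.3 (Changing the Priors and the Rank).** Suppose $\beta\le B$ and $r\in[R,2R]$. Then

$$\|(A_w^r-A_{w'}^r)\mathcal N\|\lesssim_B\sum_SP_{|S|}\,|\log(w_S/w'_S)|+R\omega\rho+\mathcal E.\tag{6}$$

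If $\rho\lesssim1/R$, then

$$\|(A_w^r-A_{w'}^{r+1})\mathcal N\|\lesssim_B\sum_S\beta_S\,|rw_S^2-(r+1)w_S'^2|+\omega+\mathcal E.\tag{7}$$

*Proof.* Put $A=A_w$, $\tilde A=A_{w'}$ and $H=r^{-1}\sum_{j=0}^{r-1}A^j\tilde A^{r-1-j}$. Since $A^r-\tilde A^r=r(A-\tilde A)H$, Lemmas 3.1 and 3.2(ii) give (6).

Telescoping a second time gives the exact identity

$$\begin{aligned}A^r-\tilde A^{r+1}={}&[r(A-\tilde A)-(\tilde A-\delta)]H-(\tilde A-\delta)^2\tilde A^{r-1}\\&+(\tilde A-\delta)(A-\tilde A)\,\frac1r\sum_{0\le i<j<r}A^i\tilde A^{r-2-i}.\end{aligned}$$

Every term contains at least $r-2\ge R/2$ further components, so Lemma 3.1 applies to it. Lemma 3.2(iii) bounds the first term.

For the other two, write $\Phi_{2b}=\Phi_b\Phi_b$ and use submultiplicativity of $\|\cdot\|$. By Lemma 3.2(i) and (ii), they contribute at most $C_B\beta^2$ and $C_B\,r\cdot\beta\cdot\beta/R$, up to $C_B\mathcal E$. Both are $\lesssim_B\omega$. ∎

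### 3.2 Rank Indistinguishability Analysis

Fix $a\in(0,1/2]$, to be chosen in terms of $\varepsilon$. The next lemma explains why only one moment beyond second order is needed.

**Lemma 3.4 (Only the Triangle Matters).** Let $\mathcal S$ contain all nonempty sets, and suppose $nR\ge aN^2$. Then $R\ge\sqrt{aN}$, $\beta\le a^{-1/2}$ and $R\omega\lesssim_a\Lambda$.

*Proof.* We have $R^2=(nR)(R/n)\ge aN$. With $P_1=\sqrt N$ and (1), this bounds $\beta$.

Next consider $R\beta^2=P_{\rm top}^2/R$.

- If $s_*=1$, it equals $N/R\le n/(aN)=P_2/a\le P_{\rm next}/a$.
- If $s_*=2$, it is at most $P_\triangle$, because $P_2\le R$.
- If $s_*\ge3$, it is at most $n/R\le N=P_2\le P_{\rm next}$.

It remains to bound $(P_{|S_1|}P_{|S_2|}P_{|S_3|}/R)^{1/2}$ for an admissible triple. If some $|S_i|\ne s_*$, this is at most $(P_{\rm next}P_{\rm top}^2/R)^{1/2}\lesssim_a\Lambda$.

Otherwise $3s_*$ is even. For $s_*=2$ the expression is $P_\triangle$. For $s_*\ge4$, put $u=|\gamma-s_*|$. Then $P_{\rm top}=N^{(\gamma-u)/2}$, $P_{\rm next}=N^{(\gamma-1+u)/2}$ and $R\ge N^{\gamma-1}$. Since $\gamma\ge4-u$,

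$$RP_{\rm next}^2/P_{\rm top}^3\ge N^{(\gamma+5u-4)/2}\ge1.$$

So the expression is at most $P_{\rm next}$. ∎

When $nR<aN^2$, the level-one blocks are too informative for this argument, and we condition on the averages of the factors. The centered factors are then dependent across components. The next lemma, proved in Appendix A.3, removes the blocks in which this dependence matters.

**Lemma 3.5 (Higher Levels Are Invisible at Small Rank).** Suppose $nR\le aN^2$ and $r\in[R,2R]$. Let $Z_1,\dots,Z_M$ be independent standard Gaussians on the space of $N\times r$ matrices with zero row sums, with columns $z_k^{(p)}$. For weights $\hat w_S\in[0,K_1]$, put

$$T_S=\sum_k\bigotimes_{p\in S}z_k^{(p)},\qquad X_S=\frac{\hat w_S}{\sqrt{bD_S}}\,T_S+G_S\qquad(|S|\ge2).$$

Replacing $X_S$ by $G_S$ for all $|S|\ge3$ changes the joint law of $X$ by at most $C\sqrt a+Ce^{-cN}$ in total variation.

*Proof of the upper bound in Theorem 2.4.*

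**Case 1: $nR\ge aN^2$.** Starting from the first model, move the rank $x$ from $r$ to $r'$ in unit steps, with

$$\mu_p(x)=\mu_p\,(x/r)^{-1/M},\qquad\sigma_p(x)=\sigma_p\,(x/r)^{-1/M+1/(2s_*)}.\tag{8}$$

Along this path the mean is constant and $v_S(x)=v_S\,(x/r)^{|S|/s_*-1}$. Thus each step leaves level $s_*$ unchanged and changes every other $v_S$ by $O(1)$.

By (7) and Lemma 3.4, each step costs $\lesssim_a\Lambda/R+\mathcal E$. By (4), the whole path costs $\lesssim_a d+\mathcal E$.

At the end of the path both models have rank $r'$. Again by (4), their weights satisfy

$$\rho\lesssim d/\Lambda,\qquad\sum_SP_{|S|}\Big|\log\frac{w_S(r')}{w'_S}\Big|\lesssim d+P_{\rm next}\Big|\log\frac{r'}r\Big|\lesssim d.$$

By (6), changing the weights to $w'$ costs $\lesssim_a d+\mathcal E$.

Finally, translate $W_{\{1\}}$ by $(m'-m)\mathbf 1$. By Lemma 3.1 this costs $\lesssim|m-m'|\sqrt{N/R}+\mathcal E\lesssim d+\mathcal E$. Hence $\mathrm{TV}\le C_a(d+\mathcal E)$. Since $R\ge\sqrt{aN}$, the error $\mathcal E$ tends to zero as $N\to\infty$.

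**Case 2: $nR<aN^2$.** Here $n\le N^{3/2}$, so $\Lambda=P_2=n/N$ and $\tau^2\ge RN^M/(2n)$.

Write $\theta_k^{(p)}=\bar\theta^{(p)}+\sigma_pz_k^{(p)}$, where $\bar\theta^{(p)}$ is the average over $k$. The matrices $Z_p$ are as in Lemma 3.5 and are independent of these averages. Define

$$y_1=\frac{m\,\bar\theta^{(1)}}{R\mu_1}\sim N\Big(\frac mR\mathbf1,\frac{v_{\{1\}}}{R^2}I\Big),\qquad y_p=\frac{\bar\theta^{(p)}}{\mu_p}\sim N\Big(\mathbf1,\frac{v_{\{p\}}}{m^2}I\Big)\quad(p\ge2).$$

By Pinsker's inequality, the laws of $y$ in the two models are at distance

$$\lesssim P_0|\log(m/m')|+\sqrt N\sum_p|\log(v_{\{p\}}/v'_{\{p\}})|\le d.$$

Since $\sum_kz_k^{(p)}=0$,

$$\eta=R\bigotimes_py_p+\sum_{|S|\ge2}\hat w_S\,T_S\otimes\bigotimes_{p\notin S}y_p,$$

where $\hat w_S=w_S$ if $1\in S$, and $\hat w_S=w_SR/m$ otherwise.

Outside an event of probability $Ce^{-cN}$, all $|y_p|^2\le CN$. Tensoring with $\bigotimes_{p\notin S}y_p$ then has squared operator norm $\lesssim N^{M-|S|}$, and $D_SN^{M-|S|}\le2\tau^2$ for $|S|\ge2$. For small $b$, we can therefore split the noise as in Section 3.1. This generates $Y$ from $(y,X)$ by the same random mapping in both models, with $X$ independent of $y$.

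By Lemma 3.5, we may keep only the blocks of $X$ with $|S|=2$, at cost $C\sqrt a+Ce^{-cN}$. In an orthonormal basis of $\mathbf1^\perp\subset\mathbb R^r$, the matrices $T_{\{p,q\}}=Z_pZ_q^\top$ are jointly a sum of $r-1$ independent components. After rescaling, these blocks have law $A_{\hat w}^{r-1}\Phi_b$, where $\mathcal S$ is the family of pairs and $\beta=\Lambda/R$.

Change the components one at a time, and add or delete $|r-r'|$ of them. By Lemma 3.2(i), (ii) and (4), the cost is

$$\lesssim\Lambda\max_S|\log(\hat w_S/\hat w'_S)|+\Lambda|r-r'|/R+e^{-cN}\lesssim d+e^{-cN}.$$

Here we used that the error term in the proof of Lemma 3.2 involves only $e^{-cN}$. Thus $\mathrm{TV}\le C(d+\sqrt a+e^{-cN})$.

Choose $a$ with $C\sqrt a\le\varepsilon/2$, and then choose $N_\varepsilon$ large. This covers both cases. ∎

*Proof of Theorem 2.5(b).* Start from $r=R$ and $\mu_p=\sigma_p=1$. Follow (8) to $r'=R+\Delta$, where $\Delta=\lfloor c_1R/\Lambda\rfloor$ and $c_1\le1$. Both models lie in $\mathcal C$, and

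$$d\lesssim(P_{\rm next}+P_\triangle)\,\Delta/R\lesssim c_1.$$

Taking $\varepsilon=1/4$ and $c_1$ small gives $\mathrm{TV}\le1/2$. If $c_0\le c_1$, then (1) gives $\Delta\ge1$, so $\Delta\ge c_1R/(2\Lambda)$.

The events $\{|\tilde r-r|<\Delta/2\}$ and $\{|\tilde r-r'|<\Delta/2\}$ are disjoint. Hence one of them fails with probability at least $1/4$ under its own model. ∎

## 4 CONSTRUCTIVE TALES: OPTIMAL ESTIMATORS IN CLOSED FORM

We now estimate each moment at its stated precision, for every model in $\mathcal C$. The statistics are related to signed triangles (Bubeck et al., 2016) and to tensor-network statistics (Kunisky et al., 2024). We use differences of slices to remove the unknown prior means.

### 4.1 Diagram Statistics and Their Moments

A **diagram** is a loopless multigraph on $V\le4$ vertices whose edges are labeled by modes, with distinct labels at each vertex. Let $S_j$ be the set of labels at vertex $j$. The diagram's moment is $T=r\prod_jw_{S_j}$. We use four kinds:

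- A single vertex gives $m$.
- Two vertices, joined by one edge for each $p\in S$, give $v_S$.
- A triangle with labels $1,2,3$ gives $t$.
- The **tetrahedron** gives $f=rw_{[M]}^4$. To build it, split $[M]$ into three groups of size at most $M/2$ and assign one group to each perfect matching of four vertices. Join each matched pair by one edge per mode of its group.

In each diagram with $V\ge2$, all vertices have the same degree $s$, and every nontrivial cut has at least $s$ edges.

**Definition 4.1 (Diagram Statistic).** Let $L=\lfloor N/8\rfloor$. In each mode $p$, assign disjoint blocks of $2L$ indices to the edges labeled $p$ and to the vertices $j$ with $p\notin S_j$. At most four blocks are needed.

Form $Z_j$ from $Y$ one mode at a time. For $p\in S_j$, apply the $L$ contrasts $(x_{2i-1}-x_{2i})/\sqrt2$ on the block of the corresponding edge. For $p\notin S_j$, average over the block of $j$. With $E$ the edge set, define

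$$\hat T=L^{-|E|}\sum_{i\in[L]^E}\ \prod_{j=1}^VZ_j\big((i_e)_{e\ni j}\big).$$

For $v_{[M]}$, where $Z_1=Z_2$, subtract from each $Z_1(i)^2$ the average of $\psi(Y)$ over the $2^M$ entries that it uses.

**Lemma 4.2 (Variance of Diagram Statistics).** Let $N\ge8$, without assuming (U). Each $\hat T$ is unbiased, and $\operatorname{Var}\hat m\lesssim R/N+R/n$. For a diagram with $V\ge2$ vertices of degree $s$,

$$\operatorname{Var}\hat T\lesssim\frac RN+\sum_{u=2}^V\Big(\frac R{P_s}\Big)^u.$$

The term $R/N$ comes from the part of $\hat T$ in which all vertices use the same component. The remainder has second moment bounded by a constant times the sum. For $\hat v_{[M]}$ and $\hat f$, the prior means may be arbitrary.

The proof is in Appendix A.4.

### 4.2 Rank Identifiability Analysis

Under (U), Lemma 4.2 and (1) give

$$\operatorname{sd}(\hat m)\lesssim\frac R{P_0},\qquad\operatorname{sd}(\hat v_S)\lesssim\frac R{P_{|S|}},\qquad\operatorname{sd}(\hat t)\lesssim\frac R{P_\triangle}.\tag{9}$$

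*Proof of the lower bound in Theorem 2.4.* Take the moment $T$ that contributes most to $d$, and let $P$ be its precision. Then $\Delta=|T-T'|\gtrsim Rd/P$. In both models $\hat T$ has variance at most $\Sigma=CR^2/P^2$. By Cauchy–Schwarz,

$$\Delta^2=\Big(\int\Big(\hat T-\frac{T+T'}2\Big)\,d(\mathbb P-\mathbb P')\Big)^2\le\Big(2\Sigma+\frac{\Delta^2}2\Big)\,\|\mathbb P-\mathbb P'\|.$$

Hence $\mathrm{TV}\ge\Delta^2/(4\Sigma+\Delta^2)\ge d^2/(C+d^2)$. ∎

At larger sample sizes the same statistics recover the rank exactly. For the tetrahedron, let $\hat v^{(j)}$ be the estimator of $v_{[M]}$ built from its own tensor $Z_j$, and define

$$\hat r_4=\big|\hat v^{(1)}\hat v^{(2)}\hat v^{(3)}\hat v^{(4)}\big|^{1/2}\big/\hat f.$$

**Corollary 4.3 (Exact Recovery).** Let $N\to\infty$. Rounding to the nearest integer returns $r$ with probability tending to one:

(a) for the plug-in version of (3), if $R=o(\min\{N,\ n/N\})$;

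(b) for $\hat r_4$, with arbitrary prior means, if $R=o(\min\{N^2,\ nN^{-M/2}\})$.

*Proof.* (a) The hypothesis says $R=o(P_2)$. By Lemma 4.2, the absolute error is $O_P(\sqrt{R/N}+R/P_2)$, which tends to zero.

(b) Let $1+\chi_{e,k}$ be the mean square of the standardized contrasts of component $k$ on edge $e$. The $\chi_{e,k}$ are independent and centered, with variance $O(1/N)$. Their averages over $k$ satisfy $\bar\chi_e=O_P((NR)^{-1/2})$. The single-component part of $\hat f/f$ is

$$\frac1r\sum_k\prod_e(1+\chi_{e,k})=1+\sum_e\bar\chi_e+O_P\big(N^{-1}R^{-1/2}\big).$$

The same holds for $\hat v^{(j)}/v_{[M]}$, with only the edges at $j$. Each edge has two ends, so the linear terms cancel in $\log\hat r_4$. Lemma 4.2 then gives $\hat r_4-r=O_P(\sqrt R/N+R/P_M)$, which tends to zero. ∎

For $R=o(N)$, part (a) and Theorem 2.5(b) place the threshold for exact recovery at $n$ of order $NR$, and moment matching attains it.

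For $M=3$ and $\tau^2\lesssim R$, part (b) applies whenever $R=o(N^{3/2})$. Sum-of-squares methods decompose random symmetric tensors in this range up to logarithmic factors (Ma et al., 2016). Counting the components requires only a statistic of degree four.

**Remark 4.4 (Gamma–Poisson Models).** The proof of Lemma 4.2 uses the noise bounds conditionally on the factors. If these bounds hold only on an event determined by the factors, our estimation guarantees hold with the probability of its complement added. This covers Gamma priors with Poisson observations, with $\tau^2$ a high-probability bound on $\max_{\mathbf i}\eta_{\mathbf i}$.

## 5 THE RATE-OPTIMAL ESTIMATION PIPELINE

The estimator of Theorem 2.5(a) has three steps.

1. **Precisions.** Compute $n$, $P_1,\dots,P_M$ and $P_\triangle$.
2. **Formula.** If $P_\triangle>P_{\rm next}$, select (3). Otherwise select (2), with $s$ and $s+1$ the two best levels.
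3. **Estimate.** Insert the diagram statistics and clip the result to $[R,2R]$. Return $R$ if a denominator vanishes.

*Proof of Theorem 2.5(a).* Because of the clipping, we may assume $x\le\Lambda$. Every moment in the selected formula has precision at least $\Lambda$. By (9) and Chebyshev's inequality, all their relative errors are at most $cx/\Lambda$, except with probability $C/x^2$. For small $c$, this gives $|\hat r-r|\le xR/\Lambda$.

Forming the tensors $Z_j$ and the pair statistics takes $O(N^M)$ operations. The triangle takes $O(N^3)$ more. ∎

**Unknown rank scale.** By (9), the unclipped formula (2) with $s=1$ has relative error $O_P(N^{-1/2}+N/n)$ when $n/N\to\infty$, and it does not use $R$. It can therefore serve as a pilot value in Step 1, with the clipping omitted. Changing $R$ by a bounded factor changes every precision by a bounded factor, so the rate in probability is preserved.

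**Zero-mean priors.** If all $\mu_p=0$, then $m$, $t$ and every $v_S$ except $v_{[M]}$ vanish. The tetrahedron is then optimal.

**Theorem 5.1 (Minimax Rate for Zero-Mean Priors).** Modify Definition 2.1 by requiring $\mu_p=0$ for all $p$. Under (U), both probability bounds of Theorem 2.5 hold with

$$\Lambda_0=\max\{1,\ n^2/(N^MR)\}$$

in place of $\Lambda$. The estimator is $\hat r_4$, clipped to $[R,2R]$.

*Proof.* We have $P_M=nN^{-M/2}\le\min\{P_0,c_0R\}$. By Lemma 4.2, $\hat f$ and the $\hat v^{(j)}$ have relative standard deviation $\lesssim R/P_M^2$. The upper bound follows as above, and is trivial when $\Lambda_0=1$.

For the lower bound, take $\mathcal S=\{[M]\}$. There is no admissible triple, so $\omega=P_M^2/R^2\le\Lambda_0/R$. Increase the rank $x$ from $R$ with $\sigma_p=(x/R)^{-1/(2M)}$, which keeps $xw_{[M]}^2$ constant.

By (7), $\Delta=\lfloor c_1R/\Lambda_0\rfloor$ steps cost at most $C(c_1+\mathcal E)$. Since $R\ge1/c_0$, this is at most $1/2$ for small $c_1,c_0$ and large $N$. Also $\Lambda_0\le c_0R$, so $\Delta\ge1$. We conclude as for Theorem 2.5(b). ∎

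Within (U), a vanishing relative error thus requires $n\gg N^{M/2}\sqrt R$ for zero-mean priors, against $n\gg N$ for nonzero means.

## 6 DISCUSSION

With population moments, rank identifiability is a question about solving a log-linear system. We have shown that for CP models the same system, weighted by precision and extended by one equation, also gives the finite-sample limit in the underdetermined regime. There, prior predictive matching loses at most a constant factor in worst-case accuracy against any method.

The results have several limitations. The lower bounds use Gaussian models, so a specific non-Gaussian family might permit faster rates. We have not determined sharp constants. Outside (U), we obtain the optimal behavior only where Corollary 4.3 gives exact recovery. We also assume equal mode lengths and no missing entries.

The exchange argument relies on the independence of the CP components. In Tensor Train and Tensor Ring models, the terms indexed by one bond are independent given the other cores. This suggests a route to finite-sample limits for those models, which we leave open.

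# Supplementary Materials

## A DEFERRED PROOFS

### A.1 The Gaussian factor: proof of Lemma 3.1

Extracting a smooth convolution factor is a standard device in total variation limit theorems (Bally and Caramellino, 2016). We obtain ours from conditional Gaussianity, which Brennan et al. (2021) use for Wishart matrices, and from the small-ball method of Koltchinskii and Mendelson (2015).

At least $R/4$ of the components have the same weights, say $w$. Choose among them $M$ disjoint groups of size $\ell=\lfloor R/(4M)\rfloor$. Since $R\ge1/c_0$, we have $\ell\asymp R$.

In group $p$, condition on the factors of all modes other than $p$. The group's sum is then a fixed vector plus a centered Gaussian on the blocks $S\ni p$, with covariance

$$I_N\otimes\sum_{k=1}^\ell u_ku_k^\top,\qquad u_k=\big(w_S\,\xi_k^{S\setminus\{p\}}\big)_{S\ni p},\qquad\xi^\emptyset_k=1.$$

For $h=(h_S)_{S\ni p}$, let $|h|_D^2=\sum_SD_S|h_S|^2$. We claim that, with probability at least $1-e^{-cR}$,

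$$\sum_k\langle h,u_k\rangle^2+\sum_S\nu_S|h_S|^2\ge c\,|h|_D^2\qquad\text{for all }h.\tag{10}$$

Normalize $|h|=1$. If $|h|_D^2>2R$, then (5) gives $2^M\sum_S\nu_S|h_S|^2\ge|h|_D^2/2$, so (10) holds. It remains to treat the set $\mathcal H=\{|h|=1,\ |h|_D^2\le2R\}$.

Up to their weights, the coordinates of $u_k$ are distinct multilinear Gaussian monomials, and hence orthonormal. So $\langle h,u_k\rangle$ is a Gaussian polynomial of degree less than $M$ with second moment at least $K_1^{-2}$. Let $\phi(x)=\min\{1,|x|\}$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb E\phi(\langle h,u_k\rangle)\ge c_2$.

With independent random signs $\epsilon_k$, symmetrization and the contraction principle give

$$\begin{aligned}\mathbb E\sup_{h\in\mathcal H}\Big|\sum_k\big[\phi(\langle h,u_k\rangle)-\mathbb E\phi(\langle h,u_k\rangle)\big]\Big|&\le4\,\mathbb E\sup_{h\in\mathcal H}\Big|\Big\langle h,\sum_k\epsilon_ku_k\Big\rangle\Big|\\&\le4\Big(2R\ell\sum_{S\ni p}\frac{w_S^2N^{|S|-1}}{D_S}\Big)^{1/2}\le C\sqrt{c_0}\,\ell.\end{aligned}$$

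The last step uses (5). For small $c_0$ the bound is at most $c_2\ell/4$.

By the bounded differences inequality, $\sum_k\phi(\langle h,u_k\rangle)\ge c_2\ell/2$ on all of $\mathcal H$ with probability at least $1-e^{-cR}$. Cauchy–Schwarz then gives $\sum_k\langle h,u_k\rangle^2\ge c_2^2\ell/4\gtrsim|h|_D^2$. This proves (10).

Give each group a $1/M$ share of the noise variance, and sum the covariance bounds over $p$. Every block contains some mode. So, outside an event of probability $Me^{-cR}$, the conditional covariance dominates that of $\Phi_{2b}$ for a constant $b>0$. On that good event the conditional law has $\Phi_{2b}$ as a convolution factor.

Averaging, we obtain $A_w^iA_{w'}^j\mathcal N=Q\Phi_{2b}+Q'$ for nonnegative measures with $\|Q\|\le1$ and $\|Q'\|\le Me^{-cR}$. Convolving with $F$ proves the lemma. ∎

### A.2 One component: proof of Lemma 3.2

We combine moment matching for Gaussian mixtures (Cai and Low, 2011) with the overlap calculation for spiked tensors (Montanari et al., 2015).

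Each of the three signed measures has the form $F=\sum_l\alpha_lA_{w^l}$, with $w^l\in\{w,w',0\}$ and $\sum_l\alpha_l=0$. Put

$$g(S_1,\dots,S_j)=\sum_l\alpha_l\prod_{i=1}^jw^l_{S_i}.$$

We have $|\prod_iw_{S_i}-\prod_iw'_{S_i}|\le j\rho K_1^j$. Hence $|g|\le hjK_1^j$, with $h=1$ in (i), $h=\rho$ in (ii), and $h\lesssim1$ in (iii).

Condition each $\xi^{(p)}$ on $|\xi^{(p)}|\le2\sqrt N$. This changes $F$ by at most $Ce^{-N/2}\sum_l|\alpha_l|\lesssim e^{-cN}$ in norm, and it is the only source of additive error.

Let $\tilde\xi$ be an independent copy of the conditioned factors, and define

$$q_p=N^{-1/2}\langle\xi^{(p)},\tilde\xi^{(p)}\rangle,\qquad O_S=b^{-1}\beta_S\prod_{p\in S}q_p.$$

The $q_p$ are independent and symmetric. They satisfy $|q_p|\le4\sqrt N$ and $\mathbb Ee^{q_p^2/16}\le C$.

The likelihood ratios of two shifts $x,\tilde x$ of a standard Gaussian have inner product $e^{\langle x,\tilde x\rangle}$. Expanding this exponential gives

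$$\|F\Phi_b\|^2\le\Big\|\frac{d(F\Phi_b)}{d\Phi_b}\Big\|^2_{L^2(\Phi_b)}=\sum_{j\ge0}\frac1{j!}\sum_{S_1,\dots,S_j}g(S_1,\dots,S_j)^2\ \mathbb E\prod_{i=1}^jO_{S_i}.$$

Each expectation is nonnegative. It vanishes unless every mode occurs an even number of times. We bound the terms by order.

- The terms $j=0$ and $j=1$ vanish.
- The term $j=2$ is $\lesssim\sum_S\beta_S^2\,g(S,S)^2$.
- The term $j=3$ is $\lesssim h^2\omega^2$.
- With $O=K_1^2\sum_SO_S$, the terms $j\ge4$ total at most $h^2\sum_{j\ge4}j^2\,\mathbb EO^j/j!\lesssim h^2\,\mathbb E[O^4e^{|O|}]$.

For $|S|\ge2$, (5) gives $\beta_SN^{(|S|-2)/2}\le c_0$. Bounding all but two factors $q_p$ of $O_S$ by $4\sqrt N$, we obtain

$$|O|\le CB\sum_p|q_p|+Cc_0\sum_pq_p^2.$$

For small $c_0$, this implies $\mathbb Ee^{2|O|}\le C_B$. Since $\mathbb EO^8\lesssim\beta^8$, Cauchy–Schwarz bounds the terms $j\ge4$ by $C_Bh^2\beta^4$. Therefore

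$$\|F\Phi_b\|\lesssim_B\sum_S\beta_S\,|g(S,S)|+h\omega.$$

In the three cases, $g(S,S)$ equals $w_S^2$, $w_S^2-w_S'^2$ and $rw_S^2-(r+1)w_S'^2$. Together with $\omega\lesssim_B\beta$, this proves the lemma. ∎

### A.3 Small ranks: proof of Lemma 3.5

We use three published results. Let $\pi$ be a centered probability measure with a log-concave density with respect to $N(0,2I)$, and let $g$ be a standard Gaussian vector.

- **Hargé (2004).** For every convex $\varphi$, $\int\varphi\,d\pi\le\mathbb E\varphi(\sqrt2g)$.
- **Caffarelli (2000).** The measure $\pi$ is the image of the law of $g$ under a $\sqrt2$-Lipschitz map.
- **Maurey–Pisier (Pisier, 1986).** For Lipschitz $F$, $\mathbb Ee^{F(g)-\mathbb EF(g)}\le\mathbb Ee^{C|\nabla F(g)|^2}$, with an absolute constant $C$.

Put $c_n=n/(NR)\le c_0$ and $\lambda_S=\hat w_S^2/(bD_S)\lesssim c_nN^{1-|S|}$. Note that $r\le2aN\le N$. At cost $Ce^{-cN}$, we condition $Z$ on the symmetric convex set

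$$\mathcal K=\{\|Z_p\|_{\rm op}\le4\sqrt N\text{ for all }p\}.$$

**The posterior given the pairs is strongly log-concave.** Given the blocks $X_{\{p,q\}}$, the law $\pi$ of $Z$ has density proportional to $e^{-U}$ on $\mathcal K$, where

$$U(Z)=\tfrac12|Z|^2+\tfrac12\sum_{p<q}|E_{pq}|^2,\qquad E_{pq}=X_{\{p,q\}}-\lambda_{\{p,q\}}^{1/2}Z_pZ_q^\top.$$

Except with probability $Ce^{-cN}$, every pair satisfies $\|X_{\{p,q\}}\|_{\rm op}\le4\sqrt N+16\lambda_{\{p,q\}}^{1/2}N$. Fix such data. Then $\lambda_{\{p,q\}}^{1/2}\|E_{pq}\|_{\rm op}\lesssim\sqrt{c_n}$ throughout $\mathcal K$. The second derivative of $U$ in a direction $H$ is at least

$$|H|^2-2\sum_{p<q}\lambda_{\{p,q\}}^{1/2}\langle E_{pq},H_pH_q^\top\rangle\ge(1-C\sqrt{c_n})|H|^2\ge\tfrac12|H|^2.$$

Thus $\pi$ has a log-concave density with respect to $N(0,2I)$. It is invariant under $Z\mapsto-Z$, so it is centered.

**Reduction to an overlap.** Given the pairs, the $\chi^2$ divergence of the higher blocks from pure noise is $\mathbb Ee^{F}-1$. Here

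$$F=\sum_{|S|\ge3}\lambda_S\langle T_S(Z),T_S(\tilde Z)\rangle,$$

and $Z,\tilde Z$ are independent draws from $\pi$. We bound the expectation over $\tilde Z$ uniformly in $Z\in\mathcal K$.

Let $q_p=Z_p^\top\tilde Z_p/(4\sqrt N)\in\mathbb R^{r\times r}$. The map $\tilde Z\mapsto q$ is a linear contraction, and every entry of $q$ is at most $4\sqrt N$ in absolute value. We have

$$F=\sum_{|S|\ge3}\lambda_S(4\sqrt N)^{|S|}\sum_{k,l}\prod_{p\in S}q_p[k,l].$$

Split $F=F_3+F_{\ge4}$ according to $|S|$, and let $Q=\sum_{p,k,l}q_p[k,l]^4$. The coefficient of block $S$ is $\lesssim c_nN^{1-|S|/2}$. The entrywise bound and the arithmetic–geometric mean inequality give

$$|F_{\ge4}|+|\nabla_{\tilde Z}F_3|^2\lesssim(c_n/N)\,Q.$$

The function $F_3$ is odd in $\tilde Z$, so it has mean zero. The results of Caffarelli and Maurey–Pisier give $\mathbb Ee^{2F_3}\le\mathbb Ee^{C|\nabla F_3|^2}$. By Cauchy–Schwarz,

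$$\mathbb Ee^F\le\mathbb Ee^{xQ},\qquad x=Cc_n/N.$$

**The exponential moment.** Let $\varphi(u)=u^4$ for $|u|\le4\sqrt N$, extended by its tangent lines. It is convex, and $\varphi(u)\le\min\{u^4,64Nu^2\}$.

On $\mathcal K$ we have $e^{xQ}=\exp\big(x\sum\varphi(q_p[k,l])\big)$, and the right side is convex in $\tilde Z$. Hargé's inequality lets us replace $\tilde Z$ by an $N(0,2I)$ vector. Then $q$ is a centered Gaussian with covariance at most $2I$, and Jensen's inequality lets us raise that covariance to $2I$.

For small $c_0$ and a scalar standard Gaussian $g$, it follows that

$$\mathbb Ee^{xQ}\le\big(\mathbb Ee^{x\varphi(\sqrt2g)}\big)^{Mr^2}\le\big(1+4x\,\mathbb E[g^4e^{128xNg^2}]\big)^{Mr^2}\le e^{Cxr^2}.$$

Finally, $xr^2\lesssim nR/N^2\le a$. The conditional $\chi^2$ divergence is thus at most $Ca$, and the conditional total variation distance is at most $C\sqrt a$. Averaging over the pair blocks proves the lemma. ∎

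### A.4 Diagram variances: proof of Lemma 4.2

By construction,

$$Z_j(i)=w_{S_j}\sum_{k=1}^r\alpha_{j,k}\prod_{e\ni j}\zeta_{e,k}(i_e)+\epsilon_j(i).$$

The standardized contrasts $\zeta_{e,k}(i)$ have mean zero, variance one and bounded fourth moment. Each $\alpha_{j,k}$ is a product of block averages divided by their means, so it has mean one and variance $O(1/N)$. All these variables are independent, because the blocks are disjoint. If $S_j=[M]$, then $\alpha_{j,k}=1$ and the prior means do not appear.

Leave $v_{[M]}$ aside for now. Distinct noise variables $\epsilon_j(i)$ then use disjoint entries of $Y$. Given the factors, they are independent and centered, with variance $\lesssim\tau^2N^{|S_j|-M}\le RN^{|S_j|}/n$. For $V=1$, this already gives the claim about $\hat m$.

**Expansion.** Let $V\ge2$, and expand the product defining $\hat T$. Each vertex selects either its noise or a component $k$. Group the terms by the set of noise vertices and by the partition of the other vertices into classes with equal $k$. There are $O(1)$ such patterns.

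The pattern with one class and no noise contributes

$$\prod_jw_{S_j}\ \sum_{k=1}^r\ \prod_j\alpha_{j,k}\prod_e\Big(\frac1L\sum_i\zeta_{e,k}(i)^2\Big).$$

Its mean is $T$ and its variance is $O(R/N)$.

**The other patterns.** Any other pattern has $u\ge2$ parts, where a part is a class or a single noise vertex. Call an edge *cut* if its ends lie in different parts. Every part meets at least $s$ cut edges, so there are at least $us/2$ of them. Each term contains a noise variable or an unmatched contrast, so the pattern has mean zero.

To bound its second moment, first condition on the factors. Products of noise variables with different indices are orthogonal. So the two copies must use the same index on every edge that meets a noise vertex. We may then replace the conditional noise variances by their upper bounds, since they multiply squares.

Now average over the factors. On a cut edge between two classes, the expectation vanishes unless both copies use the same index and the same pair of components. On an edge between a class and a noise vertex, it vanishes unless that class uses the same component in both copies.

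Thus the two copies agree in their indices on all cut edges. Every component used in the second copy also appears in the first, which leaves $O(1)$ choices for the second copy. Each surviving expectation is $O(1)$.

With $u_1$ classes and $u_2$ noise vertices, the second moment is therefore

$$\lesssim N^{-us/2}\,R^{u_1}\Big(\frac{RN^s}n\Big)^{u_2}=\Big(\frac R{N^{s/2}}\Big)^{u_1}\Big(\frac{RN^{s/2}}n\Big)^{u_2}\le\Big(\frac R{P_s}\Big)^u.$$

**The case $v_{[M]}$.** The terms with at most one noise factor are treated exactly as above. The remaining term is $L^{-M}\sum_i(\epsilon_1(i)^2-\bar\psi_i)$, where $\bar\psi_i$ is the correction in Definition 4.1.

Given the factors, its summands are independent and centered. By Definition 2.1, each has variance $O(\tau^4)$. Its second moment is thus $\lesssim\tau^4N^{-M}\le(R/P_M)^2$. Summing over all patterns proves the lemma. ∎
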